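# On the Complexity of Finding Stable States in Planar Connectionist Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetric connectionist network always has a stable state, but finding one is PLS-complete in general. It is natural to hope that a simple interconnection pattern removes the difficulty. We show that planarity does not. For networks with integer weights of either sign, written in binary, we prove the following.

1. If thresholds are allowed, finding a stable state is PLS-complete on the square lattice. Hence the problem is polynomial on every minor-closed class of graphs of bounded treewidth, and PLS-complete on every other minor-closed class.

2. Without thresholds, the problem is PLS-complete on two layers of the square lattice, and on planar graphs with one additional vertex. It is known to be polynomial on planar graphs.

In physical terms, finding any metastable state of a two-dimensional Ising spin glass with local fields is as hard as any polynomial local search problem. The main tool is a planar gadget that carries a weak signal across a strong constraint.

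## 1. Introduction

A Hopfield network [Ho] computes by settling into a local minimum of its energy. Banerjee and Kasif [BK] asked whether such a minimum can be found in polynomial time by any method. They reported a polynomial algorithm for tree-like networks. They also proposed a study of networks with given structure, naming planar and bounded degree networks among the cases of most interest.

For *global* minima the effect of planarity has long been understood. Barahona [Ba1] showed that planar networks without thresholds are easy, while planar networks with thresholds and two-layer lattices are NP-hard. We show that the same line separates the easy and hard cases for *local* minima.

The reductions for global minima do not help here. They assume that every gadget is in its best state, whereas we must control all of its stable states. There is also an obstacle specific to the plane. Hardness proofs for local search use weights of very different magnitudes, and heavy edges divide the plane into cells. Light signals must pass from cell to cell, yet a light signal cannot move a node held by heavy edges. The usual crossover circuits fail because some of these signals run against the direction of the heavy computation.

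Our proof has three parts.

1. A *valve* enforces a heavy implication and still lets a light reset signal cross it.
2. With valves we build a planar *evaluator* for any Boolean circuit. It can be reset from outside, whatever state it is in.
3. A column of evaluators, one for each bit of the objective function, simulates an arbitrary local search problem.

## 2. Symmetric Networks and Local Search

Johnson, Papadimitriou and Yannakakis [JPY] introduced the class PLS of local search problems whose objective and improving moves are computable in polynomial time. A reduction between such problems maps instances to instances, and maps every local optimum of the new instance back to a local optimum of the old one, both in polynomial time.

Schäffer and Yannakakis [SY] proved that finding a stable state is PLS-complete. They did so through Local Max-Cut, the problem of finding a cut in a weighted graph that no move of one vertex improves. Elsässer and Tscheuschner [ET] obtained the same result for maximum degree five. For Max-Cut on cubic graphs every improving sequence is short [Po], while at degree four there are starting points from which all are exponentially long [MT]. With thresholds this already happens at pathwidth three [KV]. Long sequences do not imply hardness, however, since at bounded pathwidth even a global minimum is easy to find. We know of no earlier PLS-hardness result for these networks on any proper minor-closed class of graphs.

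We borrow three ideas. Ordering constraints by geometrically decreasing weights, and resetting a circuit in order to change its inputs, come from Krentel [Kr] and from [SY]. The planar crossover for ordinary circuits is due to Goldschlager [Go]. Our use of constraints that lock and release one another is similar in spirit to the constraint logic of Hearn and Demaine [HD].

## 3. The Model

A network is a graph $G=(V,E)$ with an integer weight $w_{ij}$ on each edge and an integer threshold $\theta_i$ at each node. These numbers are written in binary and may be positive, negative or zero. The energy of a state $x\in\{+1,-1\}^V$ is

$$J(x)=\sum_{ij\in E}w_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i .$$

A state is *stable* if flipping a single node never lowers $J$. The network is *threshold-free* if all $\theta_i=0$. This is the model of [BK], and it is Local Max-Cut with signed weights.

### 3.1. Statement of the Problem

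**Local Minimum**

*Input:* A network.

*Output:* A stable state.

The problem is in PLS. The *square lattice* is the $N\times N$ grid graph. The *two-layer lattice* is the $N\times N\times2$ grid graph.

## 4. Complexity Results

**Proposition 1:** Local Minimum is PLS-complete for networks with thresholds on the square lattice.

The proof occupies Sections 5 to 8. Its weights are exponentially large. This is to be expected, since with polynomially bounded weights every improving sequence has polynomial length [BK].

**Proposition 2:** Let $\mathcal G$ be a minor-closed class of graphs, and allow thresholds. If $\mathcal G$ has bounded treewidth, Local Minimum on $\mathcal G$ is solvable in polynomial time. Otherwise it is PLS-complete.

*Proof.* At bounded treewidth a tree decomposition can be found in linear time [Bo], and dynamic programming gives a global minimum. A minor-closed class that omits some planar graph has bounded treewidth [RS]. So in the remaining case $\mathcal G$ contains every square lattice, and Proposition 1 applies. ∎

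**Proposition 3:** For threshold-free networks, Local Minimum is PLS-complete on the two-layer lattice, and on graphs that become planar when one vertex is deleted. On $K_t$-minor-free graphs it is polynomial for $t\le5$ and PLS-complete for $t\ge6$.

*Proof.* Take a network from Proposition 1. Remove the thresholds and join a new node to each node $i$ with weight $\theta_i$. A stable state, multiplied by the value of the new node, is stable for the original network. The new graph has no $K_6$ minor.

For the two-layer lattice, join each node $i$ to its copy in the second layer with weight $\theta_i$. Let $u_1,\dots,u_M$ be a Hamiltonian path of that layer, and let $B>\max|\theta_i|$. Give the edge $u_lu_{l+1}$ weight $-(M-l)B$, and give the other edges of the layer weight zero. At $u_{l+1}$, the edge to $u_l$ outweighs all other edges together. So the second layer is constant in every stable state, and it acts as the new node did.

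Finally, on $K_5$-minor-free graphs a maximum cut with arbitrary weights can be found in polynomial time [Ba2]. ∎

## 5. Ordered Energy Terms

From now on nodes are lattice points with values 0 (off) and 1 (on). The substitution $v=(1+x)/2$, followed by scaling, returns us to Section 3.

We specify the energy by a list of *terms* $t_1,\dots,t_T$ and set $J=\sum_i4^{T-i}t_i$. Each term is an integer polynomial of degree at most two whose products involve only lattice neighbors. Each changes by at most 3 under a flip. Consequently:

> In a stable state, the first term changed by the flip of any node is increased by that flip.

We write $[a\ne b]=a+b-2ab$ and $[a=b]=1-[a\ne b]$.

### 5.1. Hard Terms

There are two kinds of *hard* terms.

The *implication* $v\le u$ is the term $v(1-u)$, and the implication $v\le\neg u$ is the term $vu$. We say that $v$ *owns* the implication.

For a lattice cycle $u_1,\dots,u_l$, the *ring* is the term

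$$\mathrm{Ring}(u_1,\dots,u_l)=[u_1\ne u_2]+\dots+[u_{l-1}\ne u_l]+[u_l=u_1]-1 .$$

Call an edge of the cycle *frustrated* if its bracket is 1. The number of frustrated edges is odd. The ring vanishes exactly on the words $1^i0^{l-i}$ and $0^i1^{l-i}$, which we call *admissible*. For $l=4$ these are

$$0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001 .$$

Our lists will obey two rules.

- Before an implication, its owner occurs only in other implications that it owns.
- The first and third nodes of a ring of length four occur in no earlier term.

**Proposition 4:** Under these rules, all implications and all rings of length four vanish in every stable state.

*Proof.* If an implication is violated, turning its owner off lowers it and raises no earlier term. If a ring of length four is violated, it has three frustrated edges. Then two adjacent nodes each lie on two frustrated edges. One of them is the first or third node, and flipping it lowers the ring. ∎

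### 5.2. Soft Terms

All other terms are *soft*. A node is *free* in a state if flipping it changes no hard term. It *wishes* the value $\alpha$ if the first soft term changed by its flip is smaller when the node has value $\alpha$. Thus:

> In a stable state, every free node has the value it wishes.

A node $v$ is *computed* if the first term containing it is $[v\ne a]$, $[v=a]$ or $v(3-2a-2b)$. In a stable state it then equals $a$, $\neg a$ or $a\wedge b$, respectively. To *drive* a node $v$ from a computed neighbor $a$ is to include the term $[v\ne a]$.

Any Boolean circuit can be built from computed nodes by listing its gates in topological order. We call the result a *signal circuit*. It can be made planar as follows. Draw the circuit with all edges running downward, and replace each crossing by a planar crossover circuit [Go]. Since the edges run downward, no cycle is created.

A plane graph of maximum degree four has an orthogonal drawing with the same embedding on a grid of polynomial size, computable in polynomial time [Ta]. Paths of copying nodes then place the circuit in the lattice.

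## 6. The Valve

A *wire* is a lattice path in which every node after the first owns the implication that it is at most its predecessor. A node that is on therefore locks all earlier nodes of its wire.

The valve, shown in Figure 1, is inserted into a wire. The wire arrives at $m$ and leaves through $y$. The region above, to the right of and below the pattern is the *feeding region*, and it supplies a signal $g$. The region on the left, between the two wires, is the *fed region*. It receives the signal $o$.

```
     g   H   g   g   g   g
  - - -  m   d   c   a1  a2
             s   r4  r5  a3  h
             k1  r3  r6  a4  h
             k2  r2  r1  a5  h
                 o   b   a6  h
  - - - - - - -  y   z   a7  h
                     h   h   h
```

*Figure 1. The valve. Positions in the figure are lattice positions.*

### 6.1. The Terms

The hard terms are listed in this order:

1. $d\le m$;
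2. $\mathrm{Ring}(r_1,\dots,r_6)$;
3. $\mathrm{Ring}(c,d,s,r_4)$;
4. $a_1\le c$, $a_2\le a_1$, $a_3\le a_2$, $a_4\le a_3$, $a_4\le r_6$, $a_5\le a_4$, $a_6\le a_5$, $a_7\le a_6$;
5. $b\le r_1$, $z\le b$, $z\le a_7$.

The outgoing wire begins with $y\le z$.

The node $H$ is computed as the AND of $m$ and the copy of $g$ to its left. A signal circuit of constant size, lying in the feeding region and using one crossover, copies $g$ to the other nodes marked $g$. It also copies $H$ to the nodes marked $h$. Thus $h=g\wedge m$ in a stable state.

The remaining soft terms follow, in this order:

1. the drives of $d,c,a_1,a_2$ from $g$, and of $a_3,\dots,a_7,z$ from $h$;
2. $[s\ne d]$, $[b\ne a_6]$, $[k_1\ne s]$, $[k_2\ne k_1]$;
3. $s(1-r_4)$, $k_1(1-r_3)$, $k_2(1-r_2)$, $a_3(1-r_5)$, $a_5(1-r_1)$;
4. $[r_5=a_1]$, $[r_6\ne r_5]$, $[r_1=r_6]$, $[r_2\ne r_1]$, $[r_3\ne r_2]$, $[r_4\ne r_3]$;
5. $[o\ne r_2]$.

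The nodes $k_1,k_2,o$ are computed. So in a stable state $k_1=k_2=s$ and $o=r_2$, and the wishes are as follows.

| Node | Wish | Node | Wish |
|---|---|---|---|
| $d,c,a_1,a_2$ | $g$ | $r_1$ | $\neg r_6\vee a_5$ |
| $a_3,\dots,a_7,z$ | $h$ | $r_2,\ r_3,\ r_4$ | $r_1\vee s,\ \ r_2\vee s,\ \ r_3\vee s$ |
| $s$ | $d$ | $r_5$ | $\neg a_1\vee a_3$ |
| $b$ | $a_6$ | $r_6$ | $r_5$ |

### 6.2. Behavior of the Valve

**Proposition 5:** In every stable state:

(a) all hard terms of the valve vanish, and $z\le m$;

(b) if $g=1$ then $o=1$, and if also $m=1$ then $z=1$;

(c) if $g=0$ and $y=0$ then $d=0$ and $o=0$.

*Proof.* Write $R=r_1\cdots r_6$ and $Q=c\,d\,s\,r_4$. We say that a node *moves* if it is free and differs from its wish. No node moves in a stable state.

*Part (a).* By Proposition 4, only the long ring can be violated. Its nodes occur in no earlier term, so none of them lies on two frustrated edges. A violation therefore consists of three alternate frustrated edges, and then no single flip changes the ring. There are four such words.

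- In $100110$, $r_2$ moves.
- In $110011$, $r_3$ moves.
- In $001100$, $r_2$ moves if $s=1$, and $r_3$ moves if $s=0$.
- In $011001$, $r_5$ moves if $a_3=1$. Otherwise $a_4=0$ and $r_6$ moves.

So $R$ and $Q$ are admissible. If $z=1$, then $r_1=r_6=1$ and $c=1$. Hence $r_4=1$, so $Q=1111$ and $m=1$.

For the other parts, call the valve *quiet* if $a_3,\dots,a_7,b,z$ are all off.

*Step 1. If the valve is quiet and $d=s=0$, then $r_4=0$ and $o=g$.*

Suppose $r_4=1$. Then $Q=0001$ and $a_1=0$. The word $R$ is one of

$$111100,\ 111110,\ 111111,\ 011111,\ 001111,\ 000111,$$

and respectively $r_5,r_6,r_1,r_2,r_3,r_4$ moves. So $r_4=0$. The nodes $c,a_1,a_2$ can now turn on in this order and off in the reverse order, so they all equal $g$. The word $R$ is one of

$$000011,\ 000001,\ 000000,\ 100000,\ 110000,\ 111000. \tag{1}$$

In the four middle words, respectively $r_6,r_1,r_2,r_3$ moves. In the first word $r_5$ moves if $g=1$. In the last word $r_4$ moves if $g=0$. Hence $R=111000$ if $g=1$, and $R=000011$ if $g=0$. In both cases $o=r_2=g$.

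*Step 2. If $h=0$ and $y=0$, then the valve is quiet and $d=s=0$.*

The nodes $z,a_7,\dots,a_3,b$ are off, since otherwise the first of them that is on would move. If $Q$ is $1100$ or $0011$, then $s$ moves. Thus $d=s$.

Suppose $d=s=1$. Then $m=1$, so $g=0$, and therefore $a_2=a_1=0$. If $Q=1111$ then $c$ moves, and if $Q=0111$ then $d$ moves. So $Q=1110$ and $R$ is in the list (1). In its first and last words $r_4$ moves, because $s=1$. In the four middle words $r_6,r_1,r_2,r_3$ move as before. This is a contradiction.

*Step 3. If $h=1$, then $o=z=1$.*

Here $g=m=1$. If $Q$ is $0000$, $1000$, $1100$, $0011$ or $0111$, then respectively $c,d,s,d,c$ moves. If $Q=0001$, then all $a_i$ and $z$ are off, hence so is $b$, and Step 1 is contradicted. Thus $c=d=s=1$, and then $a_1=a_2=a_3=1$. The short ring now permits both values of $r_4$, and $r_2,\dots,r_5$ all wish 1.

If $R=1^i0^{6-i}$ with $0\le i\le5$, then $r_{i+1}$ moves. If $R=0^i1^{6-i}$ with $2\le i\le5$, then $r_i$ moves. If $R=011111$, then $a_4=a_5=1$ and $r_1$ moves. Hence $R=111111$. It follows in turn that $a_4,\dots,a_7,b,z$ are on, and $o=1$.

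Part (c) follows from Steps 2 and 1. Part (b) is Step 3 when $m=1$. When $m=0$, part (a) gives $y=z=0$, and Steps 2 and 1 apply. ∎

## 7. The Evaluator

Let $C$ be a Boolean circuit with several outputs. We build a planar network with a node for each input, a node for each output, and a control signal *go*.

### 7.1. The Diagram

We first convert $C$ into a plane *diagram* inside a rectangle, with all edges running downward. Inputs lie on the top side and outputs on the bottom side. Each input emits two edges, carrying its value and its negation.

The inner vertices are forks, ANDs, ORs, and the vertices of the *swap* in Figure 2. A swap is used only on two values that are never both 1. A *tap* passes its value on and also sends it along a *contact* edge. An *inhibitor* computes its main input AND the negation of its contact.

```
        A          B
        |          |
   +-- tap        tap --+
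   |      \      /      |
   |         OR         |
   |         |          |
   |        fork        |
   |      /      \      |
   +-- inh        inh --+
        |          |
        B          A
```

*Figure 2. The swap. The two outer edges are contacts.*

Make $C$ planar as in Section 5.2, using AND, NOT and fan-out. Represent each value $A$ by adjacent edges $(A,\bar A)$.

- NOT is a swap.
- For fan-out, form $(A,A,\bar A,\bar A)$ and swap the middle pair.
- For AND, swap the first pair of $(A,\bar A,B,\bar B)$ and form $(\bar A,A\wedge B,\bar B)$. Swap the first pair again and form $(A\wedge B,\bar A\vee\bar B)$.

Keep the positive edge of each output. Delete all edges and inner vertices from which no output can be reached. A fork or tap left with one outgoing edge becomes part of an edge.

Call ANDs, ORs and inhibitors *binary* vertices. The diagram cuts the rectangle into regions. Each region either reaches the bottom side, or has its lowest point at a binary vertex, between the two incoming edges. Each region will carry one signal, supplied as follows.

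- The leftmost region receives *go*.
- Any other region that reaches the bottom is fed by a valve at the end of the output edge on its left.
- A region that ends at a binary vertex is fed by a valve at the end of one incoming edge of that vertex, not a contact.

In the last two cases the feeding region is the one on the other side of the edge. It either extends lower than the fed region, or reaches the bottom further to the left. So the feeding relation is acyclic.

### 7.2. The Network

Every edge other than a contact becomes a wire. The wires leaving an input node $\xi$ begin with implications $v\le\xi$ and $v\le\neg\xi$.

A fork, tap, AND, inhibitor or output is a single node. It owns an implication to the last node of each incoming wire. A contact is a single lattice edge, carrying the implication $\text{inhibitor}\le\neg\,\text{tap}$. An OR consists of the terms $p\le n$, $q\le n'$ and $\mathrm{Ring}(e,p,v,q)$, where $n$ and $n'$ end the incoming wires. Its outgoing wire starts from $v$.

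```
      |                |                |
      n                n   f            n   . - -
     AND  n' - -       p   e           inh tap
      |                v   q   n' - -   |   . - -
      |                |                |
```

*Figure 3. AND, OR and inhibitor. The wire through n comes straight from a valve whose feeding region is on the left. The wire through the tap enters from below and leaves above. Patterns may be rotated or reflected.*

Each region contains a tree of computed nodes that copy its signal. The drives are as follows.

- The straight wire from a valve to the following vertex is driven from the feeding region. So are an AND, an inhibitor, and the nodes $p,v$ of an OR.
- The node $q$ of an OR is driven from the region below it in Figure 3. The node $e$ is driven from $f$, a computed copy of $n$.
- A tap is driven from the region opposite its contact.
- A fork, and every other wire node, is driven from any region adjacent to it.
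- An output node $\omega$ has no drive. It has the soft term $1-\omega$, called its *reward*.

These requirements can be met in the lattice. Contract the contacts, and regard each valve and the vertex after it as one vertex. Take an orthogonal drawing, magnify it by a large constant, and insert the patterns of Figures 1 and 3. The patterns have constant size and their wires leave in the required cyclic order. Every node in them that needs a drive has a neighbor available on the prescribed side.

Outside the patterns, keep the wires well separated. Each wire node and each fork then has a vacant neighbor in an adjacent region. The tree of a region reaches these neighbors by following the boundary of the region. The whole construction has polynomial size.

The hard terms are listed from top to bottom of the diagram, which satisfies the rules of Section 5.1. The rewards come directly after them. The other soft terms come later, in this order:

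1. the trees of the regions, in feeding order, with the soft terms of each valve placed between those of its feeding and fed regions;
2. the drives of all nodes other than the nodes $e$ and those already driven inside valves;
3. the terms of the nodes $f$, and then the drives of the nodes $e$.

A driven wire node thus wishes the signal that drives it. The only exception is the node $m$ of a valve, which also wishes 1 when $H=1$. This requires $g=1$ and will do no harm.

Terms outside the evaluator may contain its inputs and read its outputs, the latter only after the rewards. They also supply *go*. They contain no other node of the evaluator.

### 7.3. Behavior of the Evaluator

**Proposition 6:** In every stable state:

(a) if *go* $=1$, the output nodes equal the value of $C$ on the input nodes;

(b) if *go* $=0$ and all output nodes are off, every wire leaving an input has its first node off.

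*Proof.* All hard terms vanish, by Propositions 4 and 5. The values of the input nodes assign a *true value* to every edge and vertex of the diagram.

We first show, from top to bottom, that no wire node or vertex node exceeds its true value. For an OR, the vertex node is $v$. The claim is clear for implications, and it passes through valves because $z\le m$. For an OR, admissibility gives $v\le p\vee q$. If an inhibitor is on, then the OR of its swap is on, so one of the two wires entering that OR is on along its whole length. The inhibitor's own tap is off, so it is the other wire. That wire has the same true value as the inhibitor.

*Part (a).* By Proposition 5(b), applied in feeding order, every region has signal 1. We show from top to bottom that everything with true value 1 is on.

Consider a wire node, or a vertex other than an OR, with true value 1. Its predecessors along wires are on, and it wishes 1. It could be prevented from turning on only by a contact. But the two ends of a contact carry the two inputs of a swap. So the other end has true value 0 and is off. Valves transmit the value 1 by Proposition 5(b).

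For an OR with true value 1, suppose $v=0$. The word $epvq$ is then $0000$, $1000$, $1100$ or $0001$. In the last two, $v$ moves. If $n=1$, then $e$ moves in $0000$ and $p$ moves in $1000$. If $n=0$, then $n'=1$, and $q$ moves in $0000$ and $e$ moves in $1000$. Hence $v=1$.

*Part (b).* We use one observation repeatedly. A wire node that wishes 0, and whose successor is off, is itself off. So a stretch of wire driven by zero signals is off as soon as the node after it is off.

Start at the bottom left, where the signal is 0. The straight wire before the first output is off. By Proposition 5(c), its valve has $d=0$ and gives signal 0 to the next region. The rest of that wire is then off. Repeat this for the other outputs, from left to right.

Now take the inner vertices from bottom to top. When a vertex is reached, its outgoing wires are off, and every region that extends below it has signal 0. The vertex is driven from such regions. So if it is a single node, it is off. If it is an OR, then in the words

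$$1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001$$

respectively $p,v,q,p,v,q$ moves. Hence $p=v=q=0$.

If the vertex is binary, the straight wire from its valve is now off. Proposition 5(c) gives $d=0$, and gives signal 0 to the region that ends at this vertex. In all cases, both regions beside each incoming wire now have signal 0, so these wires are off. This completes the induction. ∎

## 8. The Reduction

We now prove Proposition 1 by reduction from Local Max-Cut with nonnegative weights, which is PLS-complete [SY].

Let the instance have $n$ vertices. For a cut $\sigma\in\{0,1\}^n$, let $W(\sigma)$ be its weight, written with $L$ bits, most significant first. Let $S(\sigma)$ be the result of the first improving move, or $\sigma$ itself if there is none. Both functions have polynomial-size circuits that can be constructed in polynomial time.

### 8.1. The Construction

We use evaluators $E_1,\dots,E_L$. The evaluator $E_j$ has *fixed* inputs $\varphi_1,\dots,\varphi_{j-1}$ and *variable* inputs $\xi^j\in\{0,1\}^n$. Its circuit computes

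$$C_j=[\,\varphi_1\cdots\varphi_{j-1}1\text{ is a prefix of }W(\xi^j)\,]$$

and the $n$ bits $C_j\wedge\xi^j_i$. We call the first output node the *flag* $F_j$, and the others the *witness*.

Two signal circuits connect the evaluators.

The *bus* copies $F_1,\dots,F_{j-1}$ into the fixed inputs of $E_j$, which are computed nodes. It also carries all outputs of all evaluators to the controller.

The *controller* does the following.

**Step 1.** Let $\sigma$ be the witness of the last evaluator whose flag is on. If no flag is on, let $\sigma=0^n$.

**Step 2.** Compute $\tau=S(\sigma)$, and drive each $\xi^j_i$ from a copy of $\tau_i$.

**Step 3.** For each $j$, set $go_j=1$ if some output of $E_j$ is on or if $\xi^j=\tau$. Otherwise set $go_j=0$.

To lay this out, place the evaluators in a column. Run the bus downward on the right, meeting first the fixed inputs and then the outputs of each evaluator. Run the controller downward on the left, meeting first the variable inputs and then *go*. This agrees with the cyclic order of the terminals of an evaluator.

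In the controller, draw each $\xi^j_i$ as a gate on the boundary, with one incoming edge (its drive) and one outgoing edge (read in Step 3). Together with its two wires, this node has degree at most four. Parallel copying paths lead from the bottom of the bus, around the outside of the controller, to its top. Crossings occur only within the bus or within the controller, and are removed as in Section 5.2. The whole network therefore fits in a square lattice of polynomial size. Unused edges and nodes get weight and threshold zero.

The terms are listed in three groups.

1. The gates of the bus, from top to bottom. The hard terms and rewards of $E_j$ are inserted after the terms of its fixed inputs and before any term that reads its outputs.
2. The gates of the controller, from top to bottom. The drive of $\xi^j_i$ takes the place of its gate.
3. The remaining soft terms of the evaluators.

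The conditions of Sections 5 and 7 hold for this list. Each $\xi^j_i$ wishes $\tau_i$, since its drive is the first soft term containing it. There are polynomially many terms, so the weights have polynomially many bits.

### 8.2. Correctness

Take any stable state. All computed nodes have their intended values. We claim that the cut $\sigma$ of Step 1 is locally optimal.

First, $go_j=1$ for every $j$. Suppose instead that $go_j=0$. By Step 3, all outputs of $E_j$ are off and $\xi^j\ne\tau$. By Proposition 6(b), every variable input of $E_j$ is free, so it has the value it wishes. This gives $\xi^j=\tau$, a contradiction.

By Proposition 6(a), all outputs are therefore correct. In particular,

$$F_j=1\iff F_1\cdots F_{j-1}1\text{ is a prefix of }W(\xi^j). \tag{2}$$

If $F_j=0$, then all outputs of $E_j$ are off. Since $go_j=1$, Step 3 gives

$$F_j=0\implies\xi^j=\tau. \tag{3}$$

Regard $F=F_1\cdots F_L$ as a binary number. Then $W(\sigma)\ge F$. This is clear if $F=0$. Otherwise let $j$ be the last index with $F_j=1$. Then $\sigma=\xi^j$, and by (2) the number $W(\sigma)$ begins with $F_1\cdots F_j$, while the later bits of $F$ are zero.

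Suppose that $\sigma$ is not locally optimal. Then $W(\tau)>W(\sigma)\ge F$. Let $j$ be the first position at which $W(\tau)$ and $F$ differ. Then $F_j=0$, and $F_1\cdots F_{j-1}1$ is a prefix of $W(\tau)$. By (3), $\xi^j=\tau$. By (2), $F_j=1$, a contradiction.

Thus every stable state yields a locally optimal cut in polynomial time. This proves Proposition 1. ∎

## 9. Summary

For networks with thresholds and signed binary weights, we have determined which minor-closed restrictions make stable states easy to find. Unless every problem in PLS is solvable in polynomial time, they are exactly those of bounded treewidth. In this sense the tractability of tree-like networks noted in [BK] cannot be extended. Without thresholds, planar networks are easy, but one extra node or a second lattice layer makes the problem PLS-complete.

Several questions remain open.

1. Is the problem with thresholds PLS-complete on the hexagonal lattice? Our valve uses all four edges at many nodes.
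2. Does Proposition 3 hold for $K_6$-minor-free graphs when all weights are positive? Our rings use both signs.
3. Is it PSPACE-hard to find a stable state of a square-lattice network that is *reachable* from a given state by improving flips? We have classified the stable states of our networks but have not analyzed the paths that lead to them.

## 10. References

[Ba1] F. Barahona, On the computational complexity of Ising spin glass models, *J. Phys. A* 15 (1982), 3241–3253.

[Ba2] F. Barahona, The max-cut problem on graphs not contractible to $K_5$, *Oper. Res. Lett.* 2 (1983), 107–111.

[BK] S. Banerjee and S. Kasif, A note on the computational complexity of symmetric connectionist networks, Report JHU-88/1, Johns Hopkins University, 1988.

[Bo] H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM J. Comput.* 25 (1996), 1305–1317.

[ET] R. Elsässer and T. Tscheuschner, Settling the complexity of local max-cut (almost) completely, *Proc. ICALP*, 2011; arXiv:1004.5329.

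[Go] L. M. Goldschlager, The monotone and planar circuit value problems are log space complete for P, *SIGACT News* 9(2) (1977), 25–29.

[HD] R. A. Hearn and E. D. Demaine, PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation, *Theoret. Comput. Sci.* 343 (2005), 72–96.

[Ho] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Nat. Acad. Sci. USA* 79 (1982), 2554–2558.

[JPY] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis, How easy is local search?, *J. Comput. System Sci.* 37 (1988), 79–100.

[Kr] M. W. Krentel, On finding and verifying locally optimal solutions, *SIAM J. Comput.* 19 (1990), 742–749.

[KV] A. Kaznatcheev and W. Volgering, All ascents exponential from valued constraint graphs of pathwidth three, arXiv:2601.16156, 2026.

[MT] B. Monien and T. Tscheuschner, On the power of nodes of degree four in the local max-cut problem, *Proc. CIAC*, 2010.

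[Po] S. Poljak, Integer linear programs and local search for max-cut, *SIAM J. Comput.* 24 (1995), 822–839.

[RS] N. Robertson and P. D. Seymour, Graph minors. V. Excluding a planar graph, *J. Combin. Theory Ser. B* 41 (1986), 92–114.

[SY] A. A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve, *SIAM J. Comput.* 20 (1991), 56–87.

[Ta] R. Tamassia, On embedding a graph in the grid with the minimum number of bends, *SIAM J. Comput.* 16 (1987), 421–444.
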